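# Every Distribution Is a Limiting Hardness Distribution for SLS with Random Resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wörz and Lorenz (ESA 2021) added random bounded-width resolvents to a formula and measured the resulting hardness, that is, the expected runtime of a stochastic local search (SLS) solver. They observed lognormal distributions and suggested that these arise because every added clause has a small multiplicative effect.

We determine which limit laws this process can produce: all of them. Fix a resolution width $w\ge3$, and let the expected number of added clauses be a fixed fraction of the formula. For every probability distribution $\mu$ on $[0,\infty)$, we construct Horn 3-CNF formulas whose rescaled hardness and runtime converge to $\mu$. One sequence of formulas serves both Schöning's random walk and break-only probSAT, each run with uniform clause selection and without internal restarts. Moreover, with high probability, every added clause changes the hardness by a factor of only $1+o(1)$. The construction makes the solver evaluate an arbitrary monotone circuit and report the result through its runtime. It also shows that the limiting speedup from optimal restarts can be any value in $[1,\infty]$.

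## 1 Introduction

The runtime of a randomized SAT solver depends on its random seed, but also on how the input is formulated. Adding implied clauses leaves the solutions of a formula unchanged and can still speed up or slow down an SLS solver considerably [7].

Wörz and Lorenz [13] modeled this effect with the procedure `Alfa`. It adds a random set $L$ of resolvents to a formula $F$ and runs an SLS solver on $F\cup L$. The expected number of flips, viewed as a function of $L$, is called the *hardness*. Their experiments led them to conjecture that its distribution is lognormal, or at least long-tailed. As an explanation, they proposed that the hardness is a product of many factors close to one, with one factor per added clause. They also proved, under mild regularity conditions, that long-tailed runtimes benefit from restarts. Finally, they asked whether their conjectures can be proved, starting with Schöning's random walk algorithm (`SRWA`).

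There are three natural ways to turn this evidence into a theorem about all formulas. **(1)** One could enlarge the lognormal family until it contains every distribution that occurs. **(2)** One could assume that each added clause has a small effect and derive lognormality from this. **(3)** One could ignore the shape of the distribution and bound the speedup from restarts directly. We show how far each approach can go.

### 1.1 Our Contributions

All results hold for every width $w\ge3$ and every budget of $\rho|F|$ added clauses in expectation. This includes the setting $w=4$, $\rho=1/10$ of [13]. They apply to the solvers of Definition 1, which include `SRWA` and break-only `probSAT` with uniform clause selection and no internal restarts.

**The Hardness Can Be Programmed.** Let $g$ be any monotone function from $\{0,1\}^k$ to the positive integers. We construct a formula for which $L$ determines $k$ independent, almost fair bits $\xi$. With high probability, the runtime is proportional to $g(\xi)$, up to an additive error that does not grow with $g$ (Theorem 12).

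**Every Distribution Is a Limit Law.** Every distribution on $[0,\infty)$ is the limit of the rescaled hardness along some sequence of formulas, and all moments converge as well (Theorem 13). Hence approach (1) cannot exclude a single distribution. With high probability, each added clause in these formulas changes the hardness by a factor $1+o(1)$, in whatever order the clauses are inserted. Hence the assumption in (2) does not exclude any distribution either.

**Restarts Can Yield Any Speedup.** If the limit law is bounded away from zero, the optimal speedup from restarts converges to that of the limit law (Theorem 14). Every value in $[1,\infty]$ occurs. So approach (3) can guarantee no fixed factor above one.

### 1.2 Related Work and Differentiation

The closest work is the journal version [8] of [13]. It replaces the lognormal family by the four-parameter Johnson SB family and gives an asymptotic argument that the hardness for `SRWA` is approximately of this type. Our results show that neither this family nor any other family of bounded modality approximates the hardness of all formulas (see the end of Section 5). For CDCL solvers, multimodal runtimes were observed experimentally in [5].

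Papadimitriou [10] analyzed the random walk on 2-CNF formulas by comparison with an unbiased walk on a line. Wei and Selman [12] used implication chains to show that redundant clauses can change the runtime drastically. Gao, He, and Jiang [3] recently built gadgets with exponential runtime separations between the random walk and the Moser–Tardos algorithm. We borrow the basic fact that a falsified clause performs a random walk along a chain. Those constructions control the order of magnitude of the runtime on a fixed formula. We need to control it up to a factor $1+o(1)$ as a function of randomly sampled resolvents.

A classical analogue of our result is that absorption times of finite Markov chains are dense among the distributions on $[0,\infty)$ [1, Chapter III]. There, the chain is designed freely and supplies the randomness itself. Here, the solver and the sampling procedure are prescribed, and the randomness of the solver is averaged out.

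**Remark.** For a fixed formula, the hardness takes finitely many values. Statements about its distribution type can therefore only be approximate, and we treat them as statements about limits. Our formulas are crafted. They do not contradict the measurements in [13, 8].

## 2 Preliminaries

Formulas are sets of non-tautological clauses, and a 3-CNF has at most three literals per clause. A *definite Horn clause* has exactly one positive literal. We write it as $v_1\wedge\dots\wedge v_j\to v$, with *body* $\{v_1,\dots,v_j\}$ and *head* $v$. Resolvents of such clauses are again definite Horn. A flip from 0 to 1 *raises* a variable, and a flip from 1 to 0 *lowers* it. The *break value* $\operatorname{br}(v)$ is the number of satisfied clauses that flipping $v$ would falsify.

**Definition 1.** For $\theta\in(0,1]$, let $\mathcal W_\theta$ be the set of functions $f\colon\mathbb N_0\to(0,\infty)$ with $\theta f(j)\le f(j+1)\le f(j)$ for all $j$. We call $f$ *admissible* if it lies in some $\mathcal W_\theta$, and we put $\beta:=f(1)/f(0)$.

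The solver with weight $f$ starts from a uniformly random assignment. While some clause is falsified, it selects one uniformly at random. It then flips a variable $v$ of this clause with probability proportional to $f(\operatorname{br}(v))$.

The weight $f\equiv1$ gives `SRWA` [11] without its periodic reinitialization. The weights $(\delta+j)^{-c}$ and $c^{-j}$, with $\delta>0$ and $c>1$, give the break-only versions of `probSAT` [2]. All of them are admissible.

**Definition 2 ([13]).** Let $\mathcal D(F)$ be the set of clauses outside $F$ that can be derived from $F$ by resolution using resolvents of width at most $w$. The procedure `Alfa` puts each clause of $\mathcal D(F)$ into $L$ independently with probability
$$p:=\rho|F|/|\mathcal D(F)|$$
and runs the solver on $F\cup L$. Its *runtime* $T$ is the number of flips, and its *hardness* is $H=H(L):=\mathrm E[T\mid L]$.

We fix $w\ge3$ and $\rho>0$ throughout. On a definite Horn formula, each step has a positive probability of moving toward the satisfying all-ones assignment. So $T$ has finite mean.

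It is convenient to use continuous time. Each falsified clause *fires* at rate 1, and a firing flips one of its variables as in Definition 1. This leaves the distribution of the sequence of flips unchanged.

We will use a standard fact about such processes. For any set of clauses, the number of their firings minus the sum of the times for which they are falsified is a martingale. Its second moment at a stopping time equals the expected number of firings.

Fix a definite Horn formula of width at most $w$, a weight $f\in\mathcal W_\theta$, and a stopping time. Let $\nu(C)$ be the expected number of firings of $C$ up to that time. Equivalently, $\nu(C)$ is the expected time for which $C$ is falsified. Let $d^-(v)$ be the number of clauses with head $v$, and let $\operatorname{In}(v)$ be the sum of $\nu$ over them. Define $d^+(v)$ and $\operatorname{Out}(v)$ in the same way from the clauses with $v$ in their body.

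**Lemma 3.** *Every variable $v$ satisfies*
$$\operatorname{Out}(v)\le w\,\theta^{-d^-(v)}\bigl(\operatorname{In}(v)+1\bigr),\tag{1}$$
$$\operatorname{In}(v)\le w\,\theta^{-d^+(v)}\bigl(\operatorname{Out}(v)+1\bigr).\tag{2}$$

*Proof.* A firing flips any given variable $v$ of the clause with probability at least $\theta^{\operatorname{br}(v)}/w$. Lowering $v$ breaks at most $d^-(v)$ clauses. So the expected number of lowerings is at least $\theta^{d^-(v)}\operatorname{Out}(v)/w$. Lowerings and raises alternate, and the expected number of raises is at most $\operatorname{In}(v)$. This gives (1), and the proof of (2) is symmetric. ∎

## 3 Design of the Programmable Formula

The idea is to write the runtime as a duration multiplied by a number of falsified clauses. A *clock* keeps a variable $h$ false for an almost deterministic time. A long implication chain, or *wire*, from a true variable to $h$ always contains a falsified clause. It therefore consumes flips at rate 1, although it rarely disturbs its endpoints. A wire that starts at a false variable consumes almost no flips. We attach wires to the outputs of a circuit whose inputs are switched on by sampled resolvents.

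Let $g\colon\{0,1\}^k\to\{1,2,\dots\}$ be monotone, and let $m:=\max g$. Choose a circuit $\Gamma$ with inputs $c_1,\dots,c_k$, a constant $c_0=1$, and binary AND and OR gates. Its outputs $o_1,\dots,o_m$ are chosen so that $o_j$ indicates whether $g\ge j$. Thus $g$ counts the true outputs.

The construction has three integer parameters $K\ge6$, $B$, and $M$. They will be chosen large, in this order. Define $\gamma>0$ and $N$ by
$$\gamma^{w-1}=\frac{\ln2}{\rho(w+1)B},\qquad N:=\lceil\gamma M\rceil .$$

**Definition 4.** The formula $F$ consists of the following clauses.

- **Clock.** The unit clause $h$, and $h\to q_j$ for $1\le j\le M$. The $q_j$ are the *fuel* variables.
- **Sources.** The unit clauses $y_j$ and the clauses $y_j\to r$ for $1\le j\le N$. In addition, $t_{i-1}\wedge r\to t_i$ for $1\le i\le w-1$, where $t_0:=h$. The $y_j$ are the *sources*.
- **Sensors.** For $1\le i\le k$, a set $Z_i$ of $B$ new variables, with clauses $t_{w-1}\to z$ and $z\to c_i$ for all $z\in Z_i$. Put $Z:=\bigcup_iZ_i$.
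- **Circuit.** The unit clause $c_0$. An AND gate $v$ with predecessors $v',v''$ contributes $v'\wedge v''\to v$. An OR gate contributes $v'\to v$ and $v''\to v$.
- **Wires.** For each output, $K$ new variables $x_1,\dots,x_K$ and the clauses $e_j:=(x_j\to x_{j+1})$ for $0\le j\le K$. Here $x_0$ is the output and $x_{K+1}:=h$.
- **Ballast.** On new variables, and for $1\le j\le M$, the clauses $u_j\to b_1$, $\;u_j\wedge b_{i-1}\to b_i$ for $2\le i\le w-1$, and $b_{w-1}\to u'_j$.

The ballast serves only to give $p$ the right value. The *core* consists of $h$, $r$, the $t_i$, and the circuit and wire variables. Its size does not depend on $B$ or $M$. The *control variables* are those in the core or in $Z$.

Outside the ballast, no resolvent has a fuel variable in its body or a source as its head. We divide the resolvents outside the ballast as follows.

- A *tap* of sensor $i$ has a head in $Z_i$ and a body consisting of $w-1$ sources.
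- A *stray* is a resolvent with a fuel head.
- A *defect* is a resolvent with a control head that is not a tap, or a stray that contains a core variable.

All $B\binom N{w-1}$ possible taps of sensor $i$ lie in $\mathcal D(F)$. To see this, first derive $y\to t_1$ and $t_{i-1}\wedge y\to t_i$ for every source $y$. Then resolve along $t_1,\dots,t_{w-1}$, using a different source in each step. We put $\xi_i:=1$ if $L$ contains a tap of sensor $i$, and $\xi_i:=0$ otherwise.

**Definition 5.** A set $L$ is *good* if it contains no defect, it contains at most $M/K$ strays, and none of its taps shares a variable with one of its strays.

Every subset of a good set is good.

**Lemma 6.** *Fix $\Gamma$ and $K$. Let first $M\to\infty$ and then $B\to\infty$. Then $\Pr[\xi_i=1]\to1/2$ and $\Pr[L\text{ is good}]\to1$. The expected numbers of taps and defects in $L$ tend to $k\ln2$ and $0$, respectively.*

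*Proof.* We have $|F|=(w+1+2\gamma+o(1))M$. In the ballast, every clause with $w-1$ variables $u_j$ as its body and some $u'_j$ as its head is derivable, in the same way as the taps. Counting possible heads and bodies for the upper bound, we get
$$M\binom M{w-1}\le|\mathcal D(F)|\le\bigl(1+\gamma^{w-1}+o(1)\bigr)\frac{M^w}{(w-1)!}.$$
Since $\gamma\to0$, the quantity $\lambda:=pM^{w-1}/(w-1)!$ tends to $\rho(w+1)$. Each sensor receives $(1+o(1))\lambda B\gamma^{w-1}\to\ln2$ taps in expectation. As $p\to0$, it follows that $\Pr[\xi_i=0]\to1/2$.

Outside the ballast, there are $(1+o(1))N^{w-1}/(w-1)!$ possible bodies. Of these, at most $(1+o(1))N^{w-2}/(w-2)!$ contain a given variable. Only $O(N^{w-2})$ are not sets of $w-1$ sources. Consequently, in expectation, $L$ contains

- at most $\lambda\gamma^{w-1}+o(1)$ clauses with a given core head,
- $o(1)$ defects with a head in $Z$,
- at most $(\lambda\gamma^{w-1}+o(1))M$ strays, and
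- at most $(w-1)\lambda\gamma^{w-2}+o(1)$ strays with a given variable in their body.

The core has fixed size and $w\ge3$, so the expected number of defects tends to zero. By independence and the last bound, so does the expected number of pairs of a tap and a stray that share a variable. Markov's inequality completes the proof. ∎

## 4 Runtime Evaluation

In this section, $f\in\mathcal W_\theta$ and $L$ are fixed, and expectations refer to the run of the solver. Let $\sigma$ be the first time at which all fuel variables are true. Unless stated otherwise, $\nu$, $\operatorname{In}$, and $\operatorname{Out}$ refer to the stopping time $\sigma$.

### 4.1 Bounds for Arbitrary Resolvent Sets

**Lemma 7.** *Suppose that $L$ contains $d$ defects. The following bounds hold in expectation.*

1. *The clauses with a fuel head fire at most $wM$ times in total, and any $j$ of them fire at most $wj$ times. The ballast clauses, including the added ones, fire at most $2wM$ times.*
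2. *Before $\sigma$, the variable $h$ is true for a time of at most $2(1+\ln M)$.*
3. *The time $\sigma$ is at most $wM+1+2(d+2)(1+\ln M)$.*
4. *After $\sigma$, the clauses with a control head fire at most $\kappa_0^{d+1}$ times, where $\kappa_0$ does not depend on $M$.*

*Proof.* (1) The literals $q_j$, $\neg u_j$, and $u_j'$ are pure. Making one of them true breaks no clause, and it then stays true. A firing of a clause containing such a literal makes it true with probability at least $1/w$. Every ballast clause contains a pure literal, and so does every resolvent of ballast clauses.

(2) While $h$ is true and $j$ fuel variables are false, fuel variables are raised at rate at least $j/2$. The expected time spent in such states is at most $2/j$. Sum over $j$.

(3) The expected time for which $h$ is false equals the expected number of firings of its unit clause. This is at most one plus the expected number of lowerings of $h$. Clauses with a fuel head cause at most $wM$ lowerings. At most $d+1$ other clauses have $h$ in their body, and they are falsified only while $h$ is true. Now apply (2).

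(4) After $\sigma$, clauses with a fuel head are permanently satisfied. So there is a number $V$, independent of $M$, such that there are at most $V$ control variables and raising one of them breaks at most $V+d$ clauses. From any state, the next $V$ firings of clauses with a control head make all control variables true with probability at least $(\theta^{V+d}/w)^V$. No such clause fires after that. ∎

### 4.2 The Wires, the Circuit, and the Clock

Throughout this subsection, $L$ is good. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $M\to\infty$. They may depend on $w,\rho,\theta,\Gamma,K,B$, but they are uniform in $L$ and $f$.

A quantity is *negligible* if its expected absolute value is at most
$$\kappa M/K+o(M),$$
where $\kappa$ depends only on $w$, $\theta$, and $\Gamma$. We write $A\approx A'$ if $A-A'$ is negligible. By Lemma 7, we have $\mathrm E[\sigma]\le wM+o(M)$.

**Lemma 8.** *In each wire, $\nu(e_0)$ and $\nu(e_K)$ are negligible. The total time before $\sigma$ for which the clauses of the wire are falsified is at most $\sigma+A$, where $A\ge0$ and $\mathrm E[A]=O(1)$.*

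*Proof.* Since $L$ is good, each of $x_1,\dots,x_K$ occurs only in its two wire clauses. For $1\le i\le K-1$, we speak of an *inversion at $i$* if $x_i=0$ and $x_{i+1}=1$. Inversions are never created. Indeed, only $e_i$ can lower $x_i$ or raise $x_{i+1}$, and it fires only when $x_i=1$ and $x_{i+1}=0$.

Call a falsified clause $e_j$ *trapped* if there is an inversion at some $i>j$. Between any two falsified clauses there is an inversion. So at most one falsified clause is not trapped.

Suppose that there is an inversion at $i$ initially. Stop the process when it disappears, or at $\sigma$ if that comes first. Up to this time, $e_i$ does not fire. Applying (2) to $x_i,x_{i-1},\dots,x_1$ shows that $e_{i-1},\dots,e_0$ are falsified for expected time $O(1)$. Summing over $i$ bounds the total time $A$ for which clauses are trapped. This proves the second claim and gives
$$\sum_j\nu(e_j)\le\mathrm E[\sigma]+O(1).$$

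Now consider a firing of $e_j$ with $2\le j\le K-2$. Unless there is an inversion at $j-1$ or $j+1$, both variables have break value 1, and each is flipped with probability $1/2$. In the exceptional case, a variable of break value 0 is flipped with probability at least $1/2$, and this destroys an inversion. So there are at most $2K$ exceptional firings in expectation.

For $2\le j\le K-3$, the variable $x_{j+1}$ is therefore raised $\nu(e_j)/2+O(1)$ times and lowered $\nu(e_{j+1})/2+O(1)$ times in expectation. Hence $\nu(e_2),\dots,\nu(e_{K-2})$ agree up to $O(1)$. Each of them is thus at most $\mathrm E[\sigma]/(K-3)+O(1)$. Finally, apply (2) to $x_2,x_1$ and (1) to $x_{K-1},x_K$. ∎

The *value* of a circuit variable is its value in $\Gamma$ on input $\xi$. The next lemma shows that the solver evaluates the circuit.

**Lemma 9.**

1. *The sum of $\nu$ over the following clauses is negligible: the clauses with head $r$ or $t_1,\dots,t_{w-1}$, the sensor clauses, the taps, and the circuit clauses.*
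2. *An output of value 1 is false only for a negligible time before $\sigma$.*
3. *The wire of an output of value 0 fires $O(\log M)$ times before $\sigma$ in expectation.*

*Proof.* (1) The clause $h\wedge r\to t_1$ is falsified only while $h$ is true. Hence $\operatorname{In}(t_1)=O(\log M)$ by Lemma 7(2). Applying (1) successively gives
$$\operatorname{Out}(t_i)=O(\log M)\qquad(1\le i\le w-1).\tag{3}$$
Thus $\operatorname{Out}(r)=O(\log M)$. Since $d^+(r)=w-1$, inequality (2) gives $\operatorname{In}(r)=O(\log M)$.

For a circuit variable $v$, the number $d^+(v)$ is bounded in terms of $\Gamma$. Start from the bounds on $\nu(e_0)$ in Lemma 8, and apply (2) in reverse topological order. This shows that $\operatorname{In}(v)$ is negligible for every circuit variable, including the inputs $c_i$.

If $z$ is the head of a tap in $L$, then $d^+(z)=1$ because $L$ is good. By (2), the sum of $\nu$ over all taps is at most
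$$\frac w\theta\Bigl(\sum_{i=1}^k\operatorname{In}(c_i)+kB\Bigr),$$
which is negligible.

(2) For each $i$ with $\xi_i=1$, choose one tap of sensor $i$ in $L$. A source $y$ in this tap occurs in no stray. So $\operatorname{Out}(y)$ is negligible by part (1). The unit clause $y$ fires at most $1+\operatorname{Out}(y)$ times in expectation.

Consider the chosen taps, the unit clauses of their sources, the clauses $z\to c_i$, and the circuit clauses. Together, they imply every output of value 1. Whenever such an output is false, one of these clauses is therefore falsified. The sum of $\nu$ over them is negligible.

(3) If $\xi_i=0$, then every $z\in Z_i$ has $d^-(z)=1$. Hence (3) and (1) give $\operatorname{In}(c_i)=O(\log M)$. Applying (1) again, with $d^-(c_i)=B$, gives $\operatorname{Out}(c_i)=O(\log M)$.

Every clause whose head is a gate of value 0 has a variable of value 0 in its body. By induction and (1), every circuit variable $v$ of value 0 satisfies $\operatorname{Out}(v)=O(\log M)$. Applying (1) along the wire finishes the proof. ∎

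It remains to show that the rest of the formula hardly affects the clock. Put $\tau:=\beta M/2$.

**Lemma 10.** *We have $\sigma\approx\tau$.*

*Proof.* Call a firing of a clause $h\to q_j$ *regular* if the last variable $x_K$ of every wire is false at that moment. We first show that the number of irregular firings is negligible.

Let $\mathcal E$ be the set of states in which $h=0$ and some wire has $x_K=1$. The expected time spent in $\mathcal E$ is at most the sum of $\nu(e_K)$ over all wires. This is negligible by Lemma 8. The set $\mathcal E$ can be left only through a firing of one of the $m+1$ clauses with head $h$. So the number of exits from $\mathcal E$ is negligible, and hence so is the number of entries. Each irregular firing enters $\mathcal E$ with probability at least $\theta^{m+1}/w$. This proves the claim.

In a regular firing, $\operatorname{br}(h)=1$ and $\operatorname{br}(q_j)=0$. The firing raises $q_j$ with probability $1/(1+\beta)$ and lowers $h$ otherwise. Let $P$ and $Q$ count these two outcomes. Then $Q-\beta P$ is a martingale with increments of absolute value at most 1. By Lemma 7(1), its second moment at $\sigma$ is at most $wM$. Thus $Q\approx\beta P$.

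The number of initially false fuel variables is $\operatorname{Bin}(M,1/2)\approx M/2$. Each of them is raised exactly once, and strays raise at most $M/K$ of them. Therefore $P\approx M/2$ and $Q\approx\tau$.

All other lowerings of $h$ come from irregular firings or from $h\wedge r\to t_1$, so their number is negligible. The number of raises of $h$ by wires is negligible as well. Hence the number $U$ of firings of the unit clause $h$ before $\sigma$ satisfies $U\approx\tau$. The difference between $U$ and the time for which $h$ is false has second moment $O(M)$. The time for which $h$ is true is negligible by Lemma 7(2). So $\sigma\approx U\approx\tau$. ∎

### 4.3 The Hardness Can Be Programmed

To control moments, we also need a bound for sets that are not good. Its proof is in Appendix A.

**Lemma 11.** *If $L$ contains $\ell$ taps and defects in total, then*
$$H(L)\le\kappa_1^{\ell+1}M+\kappa_2^{\ell+1}.$$
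*Here $\kappa_1\ge1$ depends only on $w,\theta,\Gamma,K$, and $\kappa_2\ge1$ does not depend on $M$.*

**Theorem 12.** *Let $g\colon\{0,1\}^k\to\{1,2,\dots\}$ be monotone, and let $\theta,\varepsilon\in(0,1]$. There are $K$ and $B$ such that, for all sufficiently large $M$, the definite Horn 3-CNF $F$ of Definition 4 has at most $4M$ variables and $(w+2)M$ clauses. Moreover, the following holds for every $f\in\mathcal W_\theta$, with $\tau=\beta M/2$.*

1. *The bits $\xi_i$ are independent, $|\Pr[\xi_i=1]-1/2|\le\varepsilon$, and $L$ is good with probability at least $1-\varepsilon$.*
2. *For every good $L$,*
$$\mathrm E\bigl[\,|T-\tau g(\xi)|\bigm|L\bigr]\le5wM\qquad\text{and}\qquad\mathrm E\bigl[(\tau g(\xi)-T)^+\bigm|L\bigr]\le\varepsilon M.$$
3. *We have $\Pr[T<M/4]\le e^{-M/8}$. For $1\le s\le1/\varepsilon$, we have $\mathrm E\bigl[(H/M)^s\,\mathbf 1_{\{L\text{ not good}\}}\bigr]\le\varepsilon$.*

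The error $5wM$ does not depend on $g$. Replacing $g$ by a large multiple therefore makes the relative error arbitrarily small.

*Proof.* Let $L$ be good, and let $X\le T$ be the number of firings of wire clauses before $\sigma$.

Consider a wire whose output has value 1. It contains a falsified clause whenever its output is true and $h$ is false. By Lemmas 7(2), 8, and 9(2), the total time for which its clauses are falsified is $\approx\sigma$. Its number of firings differs from this time by a quantity with second moment $O(M)$. By Lemma 10, this number is $\approx\tau$. The other wires are covered by Lemma 9(3). Hence
$$X\approx\tau g(\xi).$$

Next, we bound $\mathrm E[T-X]$.

- The ballast and the clauses with a fuel head contribute at most $3wM$.
- Before $\sigma$, the unit clause $h$ fires $\approx\tau\le M/2$ times.
- All remaining firings of clauses with a control head are negligible, by Lemmas 9(1) and 7(4).
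- The unit clauses of the sources fire at most $N\le M$ times, plus once for each lowering of a source. These lowerings come from clauses $y_j\to r$, taps, and strays. Their number is negligible by the previous item and Lemma 7(1).

So $\mathrm E[T-X]$ is at most $(3w+3/2)M$ plus a negligible term. Choose $K$ so large that, for every $B$ and all large $M$, this term and $\mathrm E|X-\tau g(\xi)|$ are each at most $\varepsilon M$. This proves (2).

The bits depend on disjoint sets of resolvents, so they are independent. For large $B$ and $M$, Lemma 6 gives the rest of (1). The size bounds follow from Definition 4.

The runtime is at least the number of initially false fuel variables. So the first claim in (3) follows from Hoeffding's inequality.

For the second claim, note that the number $\ell$ in Lemma 11 is a sum of independent indicators. Its mean is at most $k+1$ for large $B$ and $M$. Thus $\mathrm E[\kappa^\ell]\le e^{\kappa(k+1)}$ for every $\kappa\ge1$. By Lemma 11 and the Cauchy–Schwarz inequality, the expectation in (3) is at most
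$$2^s\,\mathrm E\bigl[\kappa_1^{2s(\ell+1)}\bigr]^{1/2}\Pr[L\text{ not good}]^{1/2}+o(1).$$
The factors before the probability are bounded independently of $B$ and $M$. By Lemma 6, the expression is at most $\varepsilon$ once $B$, and then $M$, is large enough. ∎

## 5 Every Distribution Is a Limit Law

To obtain a prescribed distribution, we let $g$ transform the almost normally distributed sum of the bits.

**Theorem 13.** *Let $w\ge3$ and $\rho>0$, and let $\mu$ be any probability distribution on $[0,\infty)$. There are definite Horn 3-CNF formulas $F_n$ and numbers $A_n\to\infty$ with the following properties. For every admissible weight $f$, put $a_n:=A_nf(1)/f(0)$. Let $T_n$ and $H_n$ be the runtime and the hardness of `Alfa` on $F_n$. Then:*

1. *Both $H_n/a_n$ and $T_n/a_n$ converge in distribution to $\mu$, and $T_n/H_n\to1$ in probability.*
2. *For every integer $s\ge1$, the $s$-th moment of $H_n/a_n$ converges to that of $\mu$, whether finite or infinite.*
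3. *With probability tending to 1, the sampled set $L$ satisfies*
$$\max_{L'\subseteq L,\ R\in L}\ \left|\frac{H_n(L'\cup\{R\})}{H_n(L')}-1\right|\le\frac2n .$$

*Proof.* Let $\zeta$ be a standard normal random variable. Let $\psi$ be the quantile function of $\mu$ composed with the standard normal distribution function. Then $\psi$ is non-decreasing, and $\psi(\zeta)$ has law $\mu$. Define
$$\psi_n(x):=n\int_{x-1/n}^{x}\min\bigl\{n,\max\{1/n,\psi(y)\}\bigr\}\,\mathrm dy .$$
This function is non-decreasing and $n^2$-Lipschitz, with values in $[1/n,n]$. It is at most $\psi+1/n$, and it converges to $\psi$ at every continuity point. Therefore $\psi_n(\zeta)\to\psi(\zeta)$ almost surely. Each moment converges too, by dominated convergence if the limit is finite and by Fatou's lemma otherwise.

For $\eta\in\{0,1\}^k$, put $S(\eta):=(2\sum_i\eta_i-k)/\sqrt k$. By the central limit theorem, we can choose $k\ge4n^8$ with the following property. For uniform $\eta$, the laws of $\psi_n(S(\eta))$ and $\psi_n(\zeta)$ are within $1/n$ of each other, both in Lévy distance and in each of their first $n$ moments.

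Apply Theorem 12 with
$$g(\eta):=\lceil n^4\psi_n(S(\eta))\rceil,\qquad\theta:=1/n,\qquad\varepsilon:=n^{-n}/k,$$
and with some sufficiently large $M\ge n$. Let $F_n$ be the resulting formula, and put $A_n:=n^4M/2$. Then $a_n=n^4\tau$.

Every admissible $f$ lies in $\mathcal W_{1/n}$ for large $n$. In that case $\beta\ge1/n$. Since $g\ge n^3$, we get $\tau g\ge n^2M/2$. So Theorem 12(2) gives, for every good $L$,
$$\mathrm E\left[\,\Bigl|\frac{T_n}{\tau g(\xi)}-1\Bigr|\;\middle|\;L\right]\le\frac{10w}{n^2}\qquad\text{and}\qquad\Bigl|\frac{H_n(L)}{\tau g(\xi)}-1\Bigr|\le\frac{10w}{n^2}.\tag{4}$$

The law of $\xi$ is within total variation distance $k\varepsilon=n^{-n}$ of the uniform law, and $g/n^4\le n$. Hence $g(\xi)/n^4$ converges to $\mu$ in distribution and in every moment. This remains true after multiplication by the indicator that $L$ is good. Now (4) implies claim (1). Claim (2) follows from (4) and Theorem 12(3), since $a_n\ge M$ for large $n$.

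For claim (3), let $L$ be good. Then $L'$ and $L'\cup\{R\}$ are good as well, and their bit vectors differ in at most one position. Changing one bit changes $S$ by $2/\sqrt k\le n^{-4}$. It therefore changes $g$ by at most $n^2+1$, whereas $g\ge n^3$. By (4), the ratio of the two hardness values is within $1/n+O(n^{-2})$ of 1. ∎

Since $T_n/H_n\to1$, the average of any fixed number of runs on $F_n\cup L$ has the same limit law. This covers the statistic measured in [13].

The theorem yields lognormal limits, but equally Pareto, uniform, and discrete ones. Fitting new parameters for each $n$ does not help. For example, let $\mu$ be uniform on $\{1,2,3\}$. Consider the five intervals of length $1/2$ centered at $1,\frac32,2,\frac52,3$. Under $H_n/a_n$, their probabilities tend to $\frac13,0,\frac13,0,\frac13$. A density whose Kolmogorov distance from this law stays below some constant smaller than $1/12$ must eventually give them masses alternately above and below $1/6$. It therefore has at least three modes. Lognormal densities have one mode, and Johnson SB densities have at most two [4]. With more atoms, the same argument applies to any family with a bounded number of modes.

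## 6 Restarts Can Yield Any Speedup

Suppose that an algorithm with runtime $X$ is restarted independently after time $t$. Its expected runtime becomes
$$\operatorname{cost}_X(t)=\frac{\mathrm E[\min\{X,t\}]}{\Pr[X\le t]},$$
and no sequence of varying cutoffs beats the best fixed cutoff [9]. Let $\operatorname{opt}(X):=\inf_t\operatorname{cost}_X(t)$, and call $\mathrm E[X]/\operatorname{opt}(X)$ the *speedup*. Restarts are useful in the sense of [6, 13] if the speedup exceeds 1.

For `Alfa`, cutoffs are positive integers. A restart draws a new set $L$ and a new assignment, and only flips are charged.

Convergence in distribution does not by itself determine the speedup, because very rare short or long runs can dominate it. Theorem 12 controls both kinds of runs.

**Theorem 14.** *Let $X$ have law $\mu$, and suppose that $X\ge\alpha$ for some $\alpha>0$. For the formulas constructed in Theorem 13 and every admissible weight, the speedup of $T_n$ converges to the speedup of $X$.*

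*Proof.* By Theorem 13(2), we have $\mathrm E[T_n]/a_n\to\mathrm E[X]$. Also $\alpha\le\operatorname{opt}(X)<\infty$. So it suffices to show that $\operatorname{opt}(T_n)/a_n\to\operatorname{opt}(X)$.

Let $t$ be a continuity point of the distribution function of $X$ with $\Pr[X\le t]>0$. Then
$$\operatorname{cost}_{T_n}(\lceil ta_n\rceil)/a_n\to\operatorname{cost}_X(t).$$
By right-continuity, such points suffice to approach $\operatorname{opt}(X)$. This proves the upper bound.

For the lower bound, we first exclude small cutoffs, using
$$\operatorname{cost}_{T_n}(t)\ge t\,\Pr[T_n>t]/\Pr[T_n\le t].$$
If $1\le t<M/4$, the cost is at least $e^{M/8}-1$ by Theorem 12(3). For large $n$, we have $\psi_n\ge\alpha$ and hence $\tau g\ge\alpha a_n$. Theorem 12(1), Theorem 12(2), and Markov's inequality then give
$$\Pr[T_n\le\alpha a_n/2]\le\varepsilon+\frac{2\varepsilon M}{\alpha a_n}\le2\varepsilon .$$
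So if $M/4\le t\le\alpha a_n/2$, the cost is at least $M(1-2\varepsilon)/(8\varepsilon)$. Recall that $a_n\le n^4M$, $M\ge n$, and $\varepsilon\le n^{-n}$. Both lower bounds, divided by $a_n$, therefore tend to infinity.

Finally, consider cutoffs $t_n>\alpha a_n/2$. Passing to a subsequence, assume that $t_n/a_n\to t\in[\alpha/2,\infty]$. Convergence in distribution gives
$$\liminf\frac{\mathrm E[\min\{T_n,t_n\}]}{a_n}\ge\mathrm E[\min\{X,t\}]\qquad\text{and}\qquad\limsup\Pr[T_n\le t_n]\le\Pr[X\le t].$$
Hence $\liminf\operatorname{cost}_{T_n}(t_n)/a_n\ge\operatorname{cost}_X(t)\ge\operatorname{opt}(X)$, where $\operatorname{cost}_X(\infty):=\mathrm E[X]$. ∎

**Corollary 15.** *Every number in $[1,\infty]$ is the limiting speedup of `Alfa` on some sequence of definite Horn 3-CNF formulas, simultaneously for all admissible weights. The limiting speedup can be arbitrarily close to 1 even if the limit law is three-parameter lognormal.*

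*Proof.* If $X$ is uniform on $\{1,b\}$ with $b\ge3$, then $\operatorname{opt}(X)=2$ and the speedup is $(1+b)/4$. If $X\ge1$ has infinite mean, the speedup is infinite. If $X=1+\delta e^\zeta$ with $\zeta$ standard normal, then $\operatorname{opt}(X)\ge1$, so the speedup is at most $1+\delta\sqrt e$. Apply Theorem 14. ∎

## 7 Conclusion

For the solvers of Definition 1, adding random resolvents places no restriction on the limiting hardness distribution. This remains true when every added clause has a vanishing multiplicative effect. An explanation of the lognormal fits in [13] must therefore use further properties of the instances, for example weak interaction between the effects of different clauses.

Our construction has limitations that suggest further questions. The formulas are Horn and hence easy, and most of the sampled clauses fall into the ballast. Does Theorem 13 also hold for formulas of exponential hardness, or when $p$ is a fixed constant? The construction also uses variables with many occurrences. It would be interesting to know which limit laws remain when occurrences are bounded.

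Finally, our analysis does not cover history-dependent clause selection or built-in restart schedules, as used in `YalSAT`.

## A Proof of Lemma 11

Call a quantity *tame* if it satisfies a bound of the form stated in Lemma 11. A sum of boundedly many tame quantities is tame. Tameness is also preserved by multiplication with $\kappa^{\ell+1}$, provided that $\kappa$ depends only on $w,\theta,\Gamma,K$.

By Lemma 7(3), $\mathrm E[\sigma]$ is tame, and every clause $C$ satisfies $\nu(C)\le\mathrm E[\sigma]$. Consider the clauses of $F\cup L$ with a control head, other than the sensor clauses and the clauses $y_j\to r$. Their number is at most $\ell$ plus a constant depending only on $w,\Gamma,K$. So the sum of $\nu$ over them is tame.

Every added clause with $r$ in its body is a defect. Hence $d^+(r)\le w-1+\ell$, and $\operatorname{Out}(r)$ is tame. By (2), $\operatorname{In}(r)$ is tame as well. This accounts for the clauses $y_j\to r$.

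Since $d^-(t_{w-1})\le1+\ell$, inequality (1) shows that $\operatorname{Out}(t_{w-1})$ is tame. Therefore
$$\sum_{z\in Z}\operatorname{In}(z)\le\operatorname{Out}(t_{w-1})+\ell\,\mathrm E[\sigma]$$
is tame. Every $z\in Z$ has $d^-(z)\le1+\ell$, so (1) gives
$$\sum_{z\in Z}\operatorname{Out}(z)\le w\,\theta^{-1-\ell}\Bigl(\sum_{z\in Z}\operatorname{In}(z)+kB\Bigr).$$
This is tame, because the term containing $kB$ can be absorbed into $\kappa_2^{\ell+1}$. This accounts for the sensor clauses.

Lemma 7(1) and Lemma 7(4) cover the ballast, the clauses with a fuel head, and the clauses with a control head after $\sigma$. Only the unit clauses of the sources remain. They fire at most $N$ times plus once for each lowering of a source, and each such lowering is one of the firings already counted. Hence $H(L)$ is tame. ∎
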